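# Critical exponents and average running time of the Hungarian algorithm for the unbalanced assignment of random points on the torus

Claude

*Autonomous unpublished manuscript*

The unbalanced assignment problem consists in giving each of $N_1$ agents its own task, among $N_2\geqslant N_1$, at minimal total cost. We take the agents and tasks to be independent uniform points of the $d$-dimensional flat torus, with squared distances as costs. We analyze the Hungarian algorithm that starts from zero prices and inserts the agents one at a time. All our estimates hold for fixed $d\geqslant1$, up to powers of $\ln N_2$. We prove that the usual dense implementation has expected running time $N_1N_2^2/(N_2-N_1+\sqrt{N_2})$. For a balanced problem of size $N$ this is $N^{5/2}$, in every dimension. The result follows from three critical exponents. When a fraction $\varepsilon\geqslant N_2^{-1/2}$ of the tasks is free, an insertion scans $\varepsilon^{-2}$ rows on average. In units of the spacing between tasks, it raises the mean optimal cost by $\varepsilon^{-\max(0,4/d-1)}$. It ends at a root-mean-square distance $\varepsilon^{-\max(1/2,2/d)}$, provided that this length is small compared with the torus. The last two exponents change at dimension four, while the first does not depend on the dimension.

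## I. INTRODUCTION

Matching "agents" with "tasks" at minimal cost is a basic problem of combinatorial optimization. When agents and tasks are points and costs are squared distances, it is also the exact computation of a quadratic transport cost between two samples. Its standard solver is the Hungarian algorithm [1], in its shortest augmenting path form [2,3]. With $N_1$ agents and $N_2\geqslant N_1$ tasks, this algorithm takes $O(N_1^2N_2)$ operations in the worst case.

Koehl and Orland [4] proposed a finite-temperature method for unbalanced problems and compared it with Hungarian codes by fitting exponents to running times. Their fits for the Hungarian codes change markedly from one family of matrices to another, and some lie well below the worst case. This raises the question of what the classical algorithm really costs, and of how that cost depends on the number of tasks left unassigned. We answer it for random points.

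For independent costs, Karp [5] designed a modified algorithm with expected time $O(N_1N_2\ln N_2)$, but distances between points are not independent. For two samples of $N$ points, Gattani, Raghvendra, and Shirzadian [6] gave a divide-and-conquer variant that uses at most about $N^{2-1/(2d)}$ weighted nearest-neighbor operations. The optimal cost of the balanced Euclidean problem is well understood [7–10], largely through the linearization of the Monge–Ampère equation proposed in Ref. [8]. We know of no earlier determination of the average running time of the unmodified algorithm on random points in dimension $d\geqslant2$.

We consider uniform points on the torus with quadratic cost, and we require all agents to be assigned. Up to logarithmic factors, we

(i) find the mean work of an insertion, as long as at least $\sqrt{N_2}$ tasks remain free,

(ii) find how the marginal cost and the range of an insertion grow as the problem approaches balance, and

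(iii) deduce the expected running time for all $N_1\leqslant N_2$ and all $d$.

Two recent papers are closest to our method. Caracciolo, Sicuro, and Sportiello [11] built spanning trees from optimal assignments, and conjectured that for planar points they behave like uniform spanning trees. Mordant [12] changed variables from independent costs to dual potentials and a shortest-path tree, and applied the matrix-tree theorem. We use a change of variables of this kind to express the work of an insertion as the size of a tree in a random forest. The main difficulty is then to estimate that size, on a random graph whose geometry is itself determined by the optimization.

Section II states the results. Section III constructs the forest and an associated random walk. Section IV estimates the prices and the lifetime of the walk, and Sec. V derives the exponents. The longer proofs are in the Appendices, and Appendix A lists the published results that we use.

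## II. THE UNBALANCED EUCLIDEAN ASSIGNMENT PROBLEM

### A. Model and algorithm

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, $c(x,y)=\frac12\operatorname{dist}(x,y)^2$, and $N=N_2$. The agents $x_1,\dots,x_{N_1}$ and the tasks $y_1,\dots,y_N$ are independent and uniform on $\mathbb T$. Let $U_k^*$ be the minimal cost of assigning the first $k$ agents to distinct tasks.

A dual solution consists of potentials $u_i$ and prices $p_j\geqslant0$ with $u_i-p_j\leqslant c(x_i,y_j)$. A pair $(i,j)$ is *tight* when equality holds. An assignment and a dual solution are both optimal exactly when all assigned pairs are tight and all free tasks have price zero. We orient a tight pair from the task to the agent if it is assigned, and from the agent to the task otherwise.

**ALGORITHM I.** The Hungarian algorithm, agent by agent.

> Set all prices to zero. For $k=1,\dots,N_1$:
>
> (1) Set $u_k=\min_j[c(x_k,y_j)+p_j]$.
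>
> (2) Let $A$ be the set of agents and tasks reachable from agent $k$ along oriented tight pairs.
>
> (3) If $A$ contains no free task, raise all potentials and prices in $A$ by the same amount until a new pair becomes tight, and return to (2).
>
> (4) Otherwise, exchange assigned and unassigned pairs along a path from $k$ to a free task.

Three quantities describe stage $k$.

- The *work* $S_k$ is the number of agents in the final set $A$. The usual dense implementation, based on Dijkstra's method, scans one row of the cost matrix for each of them. It spends $\Theta(NS_k)$ operations on the stage.
- The *marginal cost* is $M_k=U_k^*-U_{k-1}^*$. It equals $u_k$ at the end of the stage, because in step (3) the set $A$ has one more agent than tasks.
- The *range* $L_k$ is the distance from $x_k$ to the task that ceases to be free.

### B. Main results

Throughout, $d\geqslant1$ is fixed and $N$ is large. Constants $c,C>0$ depend only on $d$ and may change from line to line. We write $X\lesssim Y$ for $X\leqslant(\ln N)^CY$, and $X\approx Y$ when both $X\lesssim Y$ and $Y\lesssim X$. Define
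$$
\varepsilon=\frac{N-k}{N},\qquad h=N^{-1/d},\qquad \xi=h\,\varepsilon^{-2/d},\qquad \theta=h^2\varepsilon^{-\max(1,4/d)}. \tag{1}
$$
Thus $N\xi^d=\varepsilon^{-2}$ and $\varepsilon\theta=\max(h^2,\varepsilon\xi^2)$. We have $\theta=\xi^2$ for $d\leqslant4$, and $\theta=h^2/\varepsilon$ for $d\geqslant4$.

*Theorem 1.* In the model of Sec. II A, uniformly for $1\leqslant k\leqslant\min(N_1,N-\sqrt N)$,
$$
E[S_k]\approx\varepsilon^{-2},\qquad E[M_k]\approx\varepsilon\theta,\qquad E[L_k^2]\lesssim\theta. \tag{2}
$$
There is a constant $C_1(d)$ such that $E[L_k^2]\approx\theta$ whenever, in addition, $\theta\leqslant(\ln N)^{-C_1}$.

*Proof.* In Sec. V. ■

*Theorem 2.* In the same model, uniformly for $1\leqslant N_1\leqslant N_2$,
$$
E\Big[\sum_{k\leqslant N_1}S_k\Big]\approx\frac{N_1N_2}{N_2-N_1+\sqrt{N_2}}. \tag{3}
$$
The expected running time of the dense implementation of Algorithm I is of the order of $N_2$ times this quantity. In particular, it is $\approx N^{5/2}$ when $N_1=N_2=N$.

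*Proof.* For $n\leqslant N-\sqrt N$, the sum $\sum_{k\leqslant n}N^2/(N-k)^2$ is within a factor two of $nN/(N-n)$. Apply Theorem 1 with $n=\min(N_1,\lfloor N-\sqrt N\rfloor)$. If stages remain, the sum is already of order $N^{3/2}$, and those stages add at most $(\sqrt N+1)N$. ■

A heuristic in the manner of Imry and Ma [13] explains these exponents. A region containing $n$ tasks has a mean surplus of $\varepsilon n$ tasks, with fluctuations of order $\sqrt n$. The two balance at $n=\varepsilon^{-2}$, which is the length $\xi$. Below four dimensions an insertion affects a whole region of that size. Above four dimensions it affects a sparse, nearly critical tree of depth $1/\varepsilon$, whose size is again $\varepsilon^{-2}$. The law $\varepsilon^{-2}$ is also that of hashing with linear probing [14], a one-dimensional process.

## III. FROM THE ALGORITHM TO A RANDOM FOREST

### A. The tight forest

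*Property 1.* Almost surely, the following holds at the end of stage $k$.

(a) $(u,p)$ is the componentwise smallest optimal dual solution.

(b) Free tasks belong to no tight pair. Every other component of the tight graph, called a *cluster*, is a tree. It contains exactly one task of price zero, its *root*, and is oriented away from that task.

(c) The cluster of agent $k$ is the final set $A$. Its root is the task that has just ceased to be free.

*Proof.* In Appendix B. Part (a) is classical for ascending auctions [15]. ■

By (a), the clusters do not depend on the order of the first $k$ agents. Let $|\mathcal C|$ be the number of agents in a cluster $\mathcal C$. Exchangeability of the agents gives
$$
E[S_k]=\frac1kE\sum_{\mathcal C}|\mathcal C|^2,\quad E[M_k]=\frac1kE\sum_{i\leqslant k}u_i,\quad E[L_k^2]=\frac1kE\sum_{i\leqslant k}\operatorname{dist}(x_i,\operatorname{root}(i))^2. \tag{4}
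$$

A root belongs to one tight pair, and every other assigned task belongs to two. We view each assigned task as an edge joining its two agents or, for a root, joining its agent to an extra vertex $0$. These edges form a spanning tree $\mathcal T$ of $\{0,\dots,k\}$.

### B. Cells and conductances

Fix distinct agents $x_1,\dots,x_k$. For $u\in\mathbb R^k$, define the price function
$$
p(y)=\max\Big(0,\ \max_i\,[u_i-c(x_i,y)]\Big). \tag{5}
$$
For the potentials produced by the algorithm, $p_j=p(y_j)$. Let $V_i$ be the cell in which agent $i$ attains the maximum in Eq. (5), and let $V_0=\{p=0\}$. Their volumes $m_0,\dots,m_k$ add up to one.

Lift everything periodically to $\mathbb R^d$. The cell of a copy $x$ of agent $i$ is convex, since it is the ball $B(x,\sqrt{2u_i})$ cut by half-spaces. The map
$$
T(y)=y+\nabla p(y)
$$
equals $x$ on this cell and equals $y$ on $V_0$. We always have $|\nabla p|\leqslant\sqrt d/2$.

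At almost every boundary point $y$ of the cell, $T$ jumps from $x$ to a point $x'$. On a flat face, $x'$ is a copy of an agent. On the spherical part, $x'=y$. In both cases the outer normal is $(x'-x)/|x'-x|$. Define
$$
w_{ii'}=\int_{\partial V_i\cap\partial V_{i'}}\frac{dS}{|x'-x|},\qquad \mathcal E(f)=\sum_{0\leqslant i<i'\leqslant k}w_{ii'}(f_i-f_{i'})^2=f^THf, \tag{6}
$$
where $f\in\mathbb R^k$ and $f_0=0$. For $d=1$, $dS$ is the counting measure. The matrix $H$ is the Hessian familiar from semidiscrete transport [16], with an additional diagonal term due to $V_0$.

We identify $f$ with the function equal to $f_i$ on $V_i$, so that $\|f\|^2=\sum_i m_if_i^2$. Let $\lambda_1\leqslant\dots\leqslant\lambda_k$ be the eigenvalues of $\mathcal E$ with respect to this norm.

*Property 2.* For almost every $u$ such that all volumes are positive, and for all $f\in\mathbb R^k$ and $v\in\mathbb R^d$,
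$$
\|f(\cdot+v)-f\|^2\leqslant|v|\,\big(|v|+2\|\nabla p\|_\infty\big)\,\mathcal E(f). \tag{7}
$$
In particular, $\lambda_1\geqslant c\,m_0$.

*Proof.* We follow the translation estimate for finite volume schemes [17]. Let $e=v/|v|$. For almost every $y$, the segment from $y$ to $y+v$ crosses finitely many interfaces, all transversally. Along it, $T\cdot e$ is nondecreasing, and it jumps by $|x'-x|\,|n\cdot e|$ at an interface with normal $n$. These jumps add up to at most $|v|+2\|\nabla p\|_\infty$. The Cauchy–Schwarz inequality gives
$$
|f(y+v)-f(y)|^2\leqslant\big(|v|+2\|\nabla p\|_\infty\big)\sum_{\text{crossings}}\frac{(f_i-f_{i'})^2}{|x'-x|\,|n\cdot e|}.
$$
An element $dS$ is crossed for a set of $y$ of volume $|v|\,|n\cdot e|\,dS$, counted with multiplicity. Integration over $y$ proves Eq. (7). Finally, $f$ vanishes on $V_0$, so $m_0\|f\|^2\leqslant\iint|f(y)-f(y')|^2\leqslant C\mathcal E(f)$. ■

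*Property 3.* Given the agents, the volumes $(m_0,\dots,m_k)$ at the end of stage $k$ have the Dirichlet law with parameters $(N-k+1,1,\dots,1)$. The vector $u$ is a locally Lipschitz function of $(m_1,\dots,m_k)$, with derivative $G=H^{-1}$ almost everywhere. Given also $u$, the tree $\mathcal T$ has probability proportional to $\prod_{e\in\mathcal T}w_e$. The task of each edge lies on the corresponding interface, with law proportional to $dS/|x'-x|$.

*Proof.* In Appendix C. ■

We may therefore write
$$
m_i=Z_i/\Gamma\quad(1\leqslant i\leqslant k),\qquad\Gamma=Z_1+\dots+Z_{N+1}, \tag{8}
$$
where the $Z_i$ are independent exponential variables of mean one, independent of the agents.

### C. The random walk

Consider the following continuous-time walk $X_t$. From a copy $x$ of agent $i$, it jumps to $x'$ across the boundary element $dS$ at rate $dS/(m_i|x'-x|)$. It stops when it lands on $\partial V_0$, at a time $\zeta$.

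Started from agent $a$, the walk spends a mean time $G_{ai}m_i$ at agent $i$. In particular $G_{ai}\geqslant0$. Its mean lifetime, and a weighted average of it, are
$$
\tau_a=\sum_iG_{ai}m_i,\qquad\bar\tau=\sum_am_a\tau_a .
$$

Property 3 and Wilson's algorithm (A1) relate the walk to the clusters. The root of $a$ is distributed as $X_\zeta$, read on the torus. The probability that $a$ and $b$ share a cluster is the probability that a walk from $b$ visits an agent on the loop erasure of an independent walk from $a$.

*Property 4.* Fix $z\in\mathbb R^d$. Let $Q(x)=\frac12|x-z|^2-u_i$ at a copy $x$ of agent $i$, and let $Q(y)=\frac12|y-z|^2$ at a stopping point $y$. Then $Q(X_t)-d\min(t,\zeta)$ is a martingale. In particular,
$$
E_a|X_\zeta-X_0|^2=2d\,\tau_a-2u_a. \tag{9}
$$

*Proof.* At a boundary point $y$ of a cell, the two competing terms of Eq. (5) are equal. This gives $Q(x')-Q(x)=(x'-x)\cdot(y-z)$. The drift of $Q(X_t)$ is therefore $m_i^{-1}\int(y-z)\cdot n\,dS$, taken over the boundary of the cell. By the divergence theorem it equals $d$. Optional stopping applies because the jumps are bounded and their number has an exponential tail. ■

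## IV. PRICES AND LIFETIME OF THE WALK

From now on $k\leqslant N-\sqrt N$, so that $N\varepsilon^2\geqslant1$ and $\xi\leqslant1$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Let
$$
\nu=\sum_{i\geqslant1}m_i\delta_{x_i}.
$$
For a function or measure on $\mathbb T$, a time subscript denotes convolution with the heat kernel $K_t$ of $e^{t\Delta}$.

Let $\mathcal G$ be the event that the following three conditions hold.

(G1) $\varepsilon/2\leqslant m_0\leqslant2\varepsilon$, and $e^{-\ln^2N}\leqslant m_i\leqslant N^{-1}\ln^2N$ for $i\geqslant1$.

(G2) Every ball of radius $\rho\geqslant h$ contains at most $CN\rho^d\ln^2N$ agents.

(G3) For all $t\geqslant2h^2$,
$$
\|\nu_t-(1-m_0)\|_\infty+\sqrt t\,\|\nabla\nu_t\|_\infty\leqslant C(Nt^{d/2})^{-1/2}\ln^2N .
$$

The complement of $\mathcal G$ has negligible probability. Conditions (G1) and (G2) follow from Eq. (8) and Chernoff bounds. For (G3), write
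$$
\nu_t(y)-(1-m_0)=\Gamma^{-1}\sum_{i\leqslant k}Z_i\,[K_t(y-x_i)-1].
$$
For $h^2\leqslant t\leqslant1$, the summands are independent and centered, with variance and subexponential scale at most $Ct^{-d/2}\leqslant CN$. Bernstein's inequality, applied on a grid of $(t,y)$ of polynomial size, bounds the first term of (G3). The bound extends to $t>1$ by the exponential decay of the heat flow. The gradient is controlled by $\|\nabla g_{t/2}\|_\infty\leqslant Ct^{-1/2}\|g\|_\infty$, with $g=\nu_{t/2}-(1-m_0)$.

*Theorem 3.* On $\mathcal G$,
$$
\max_iu_i\lesssim\varepsilon\theta,\qquad\int|\nabla p|^2\lesssim h^2+\varepsilon^2\xi^2. \tag{10}
$$

*Proof.* In Appendix D. ■

We can thus fix a deterministic radius $R$, of the form $R^2=\varepsilon\theta(\ln N)^C$ with $C\geqslant12$, such that $2\max_iu_i\leqslant R^2$ on $\mathcal G$. Each cell $V_i$ then lies in $B(x_i,R)$, and $|\nabla p|\leqslant R$. Note that $R\to0$ uniformly in $k$, and that $R\approx h$ when $d\geqslant4$.

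Small prices force $V_0$ to be spread over the torus, and this stops the walk.

*Theorem 4.* On $\mathcal G$,
$$
\lambda_1^{-1}\lesssim\theta,\qquad\tau_{\max}:=\max_a\tau_a\lesssim\theta,\qquad\sum_n\lambda_n^{-2}\lesssim N\varepsilon^2\theta^2. \tag{11}
$$

*Proof.* In Appendix E. ■

The time scale $\theta$ is also attained.

*Theorem 5.* There is a constant $C_0(d)$ such that, if $\varepsilon\leqslant(\ln N)^{-C_0}$, then $E[\bar\tau\,\mathbf 1_{\mathcal G}]\gtrsim\theta$. If moreover $d\leqslant3$, then $E\int p\gtrsim\varepsilon\theta$.

*Proof.* In Appendix F. ■

## V. DERIVING THE CRITICAL EXPONENTS

We now prove Theorem 1. We have $S_k\leqslant N$, while $L_k$ and the potentials are bounded by a constant, since a free task exists. The complement of $\mathcal G$ therefore contributes negligibly to Eq. (4).

We always have $S_k\geqslant1$. Both $2M_k$ and $L_k^2$ are at least the squared distance from $x_k$ to its nearest task, whose mean is at least $ch^2$. This proves all three lower bounds when $\varepsilon>(\ln N)^{-C_0}$, for any fixed $C_0$. It also proves the lower bound on $E[M_k]$ when $d\geqslant4$. For the remaining lower bounds we may assume that $\varepsilon\leqslant(\ln N)^{-C_0}$, with $C_0$ as large as needed.

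### A. Marginal cost and range

The upper bound on $E[M_k]$ follows from Theorem 3. For $d\leqslant3$, the lower bound follows from Theorem 5, because $\int p\leqslant\sum_im_iu_i\lesssim k^{-1}\sum_iu_i$ on $\mathcal G$.

Equations (4), (9), and (11) give $E[L_k^2]\lesssim\theta$. We also need a tail bound. On $\mathcal G$, take $z=X_0$ in Property 4. Then $Q(X_t)+R^2/2$ is a submartingale that dominates $\frac12|X_t-X_0|^2$. Let $\rho^2=4d\tau_{\max}+2R^2\lesssim\theta$. By Doob's inequality, the walk ever moves a distance $\rho$ from its start with probability at most $1/2$. Its jumps have length at most $2R$, so the strong Markov property gives
$$
P_a\Big(\sup_t|X_t-X_0|\geqslant3n\rho\Big)\leqslant2^{-n}. \tag{12}
$$

If $\theta\leqslant(\ln N)^{-C_1}$ with $C_1$ large, then $3\rho\ln^2N<1/2$. The displacement in Eq. (9) may then be replaced by the distance on the torus, with negligible error. On $\mathcal G$,
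$$
\frac1k\sum_aE_a|X_\zeta-X_0|^2\gtrsim\sum_am_aE_a|X_\zeta-X_0|^2\geqslant2d\,\bar\tau-R^2 .
$$
Since $R^2\lesssim\varepsilon\theta$, Theorem 5 gives $E[L_k^2]\gtrsim\theta$ when $C_0$ is large.

### B. Upper bound on the work

Let $d\leqslant3$, so that $\theta=\xi^2$. By Eq. (12), except with negligible probability, every agent is within distance $\lesssim\xi$ of its root. By (G2), every cluster then has $\lesssim N\xi^d=\varepsilon^{-2}$ agents. Hence $E[S_k]\lesssim\varepsilon^{-2}$.

Let $d\geqslant4$. By (G2), a ball of radius $2R$ contains at most $\kappa$ agents, for a deterministic integer $\kappa\lesssim1$. Write $m(\mathcal C)=\sum_{i\in\mathcal C}m_i$.

We first compare $|\mathcal C|$ with $m(\mathcal C)$. Clusters are connected in the graph that links agents at distance at most $2R$. This graph has at most $N(e\kappa)^n$ connected sets of size $n$. Given the agents, each such set satisfies $\sum Z_i\leqslant n/(e^3\kappa)$ with probability at most $(e^2\kappa)^{-n}$. A union bound over $n\geqslant\ln^2N$ shows that, except with negligible probability, all clusters satisfy
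$$
|\mathcal C|\lesssim1+N\,m(\mathcal C). \tag{13}
$$

Very close agents produce large conductances, so we group them. Link agents at distance less than $R/\kappa$, and call the components *groups*. A group has at most $\kappa$ members, since $\kappa+1$ connected members would lie in a ball of radius $R$.

A convex cell inside $B(x_i,R)$ has surface at most $CR^{d-1}$. Also $w_{0i}\leqslant C(2u_i)^{(d-2)/2}\leqslant CR^{d-2}$. The total conductance $\Lambda_i$ from $i$ to the vertices outside its group, including $0$, is therefore at most $C\kappa R^{d-2}\lesssim h^{d-2}$.

A walk that visits a group $I$ must leave it. Counting the exits gives
$$
\sum_am_aP_a(\text{visit }I)\leqslant\sum_am_a\sum_{i\in I}G_{ai}\Lambda_i=\sum_{i\in I}\tau_i\Lambda_i\lesssim\theta h^{d-2}=\frac1{N\varepsilon}.
$$
In Wilson's algorithm, two agents share a cluster only if their walks visit a common group. There are at most $k$ groups. On $\mathcal G$, the mean of $\sum_{\mathcal C}m(\mathcal C)^2$ given the agents and $u$ is thus $\lesssim k/(N\varepsilon)^2$. Equations (4) and (13) give $E[S_k]\lesssim\varepsilon^{-2}$.

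### C. Lower bound on the work

This argument applies in all dimensions. Fix the agents and $u$, with $\mathcal G$ satisfied. Run two independent walks from $a$ and $b$, and give the pair $(a,b)$ the weight $m_am_b$. Denote integration with respect to this measure by $\langle\cdot\rangle$.

Let $m_il_i$ and $m_il_i'$ be the times that the two walks spend at agent $i$, and let $J=\sum_im_il_il_i'$. For one walk, the Markov property gives
$$
\sum_am_aE_a[l_i]=\tau_i,\qquad\sum_am_aE_a[l_il_{i'}]=(\tau_i+\tau_{i'})G_{ii'} .
$$
It follows that
$$
\langle J\rangle=\sum_im_i\tau_i^2\geqslant\bar\tau^2,\qquad\langle J^2\rangle\leqslant4\tau_{\max}^2\sum_{i,i'}m_im_{i'}G_{ii'}^2=4\tau_{\max}^2\sum_n\lambda_n^{-2}.
$$

The walks visit a common agent whenever $J>0$. We apply the Cauchy–Schwarz inequality, then (A1) and (A2), and finally Theorem 4:
$$
E\Big[\sum_{\mathcal C}m(\mathcal C)^2\,\Big|\,x,u\Big]\geqslant2^{-8}\frac{\langle J\rangle^2}{\langle J^2\rangle}\gtrsim\frac1{N\varepsilon^2}\Big(\frac{\bar\tau}\theta\Big)^4. \tag{14}
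$$
By (G1), $|\mathcal C|\gtrsim Nm(\mathcal C)$. Equation (4), Jensen's inequality, and Theorem 5 now yield
$$
E[S_k]\gtrsim\varepsilon^{-2}\big(E[\bar\tau\mathbf 1_{\mathcal G}]/\theta\big)^4\gtrsim\varepsilon^{-2}.
$$
This completes the proof of Theorem 1. ■

## VI. CONCLUSION

For uniform points on the torus with quadratic cost, the balanced assignment problem behaves as a critical point of the unbalanced one. The fraction of free tasks measures the distance to that point. The exponents of the marginal cost and of the range depend on the dimension below four and are constant above it. The exponent of the work is two in every dimension, which gives the running time $N^{5/2}$ up to logarithms.

Our proofs do not determine the logarithmic factors. They do not cover other costs, nonuniform densities, domains with a boundary, or the initialization heuristics of Ref. [2]. They also require every agent to be assigned. The general $k$-cardinality problem of Ref. [4], in which agents may stay free as well, is not treated here.

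## APPENDIX A: REMINDER ON THE PUBLISHED RESULTS USED

(A1) *Weighted spanning trees.* On a finite connected network with a marked vertex $0$, the sum of $\prod_ew_e$ over spanning trees is $\det H$, where $H$ is the Laplacian with row and column $0$ removed. A tree with probability proportional to $\prod_ew_e$ can be built as follows [18]. Start from $\{0\}$ and take the vertices in any order. From each one, run the network walk until it hits the current tree, and add its loop erasure.

(A2) *Intersections* (Ref. [19], Lemma 1.2). Let $X$ and $Y$ be independent transient Markov chains on a countable set, with the same transition probabilities and arbitrary starting points. The probability that $Y$ meets the loop erasure of $X$ is at least $2^{-8}$ times the probability that $Y$ meets $X$. To apply this to stopped walks, continue each walk along one of $n$ disjoint infinite rays, chosen uniformly, and let $n\to\infty$.

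(A3) *Transport on the torus* [20]. For every probability measure $\mu$ on $\mathbb T$, there is a periodic function $q$ such that $\frac12|y|^2+q(y)$ is convex and $y\mapsto y+\nabla q(y)$ sends the Lebesgue measure to $\mu$.

(A4) *Jörgens–Calabi–Pogorelov theorem* (Ref. [21], Sec. 4.3). Let $\psi:\mathbb R^d\to\mathbb R$ be convex. If the subdifferential image $\partial\psi(B)$ of every Borel set $B$ has the same volume as $B$, then $\psi$ is a quadratic polynomial.

(A5) *Poincaré inequality* [22]. Under a Dirichlet law with parameters of sum $\alpha$,
$$
\operatorname{Var}F\leqslant\frac1\alpha E\sum_{i,i'\geqslant1}m_i(\delta_{ii'}-m_{i'})\,\partial_iF\,\partial_{i'}F\leqslant\frac1\alpha E\sum_{i\geqslant1}m_i(\partial_iF)^2 .
$$
We use the outer inequality for a bounded, locally Lipschitz $F$ on the open simplex, with all parameters at least one. This case follows by composing $F$ with contractions toward the center of the simplex and passing to the limit.

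## APPENDIX B: PROOF OF PROPERTY 1: THE TIGHT FOREST

For distinct agents, the functions $c(x_i,\cdot)$ and $c(x_i,\cdot)-c(x_{i'},\cdot)$ have nonzero gradient almost everywhere. Their values at a uniform point therefore have no atoms. A tight cycle, or a tight path between two tasks of price zero, would force a signed sum of such values at distinct tasks to vanish. Almost surely, neither occurs for any dual solution.

We prove by induction that, after each stage, every agent is reachable from a task of price zero and no free task belongs to a tight pair.

During a stage, no oriented pair leaves $A$. Step (3) destroys only pairs that enter $A$. Each vertex outside $A$ thus keeps its path from a task of price zero, and this path lies outside $A$. Two pairs cannot become tight at once, since they would create a forbidden cycle or path. So the scanned set does not depend on tie breaking, and the final set $A$ contains exactly one free task. The other free tasks still belong to no tight pair.

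Step (4) reverses a path from $k$ to this task. After that, the set reachable from the task is exactly $A$. This completes the induction. Each cluster is a tree with at most one task of price zero, so (b) and (c) follow.

For (a), let $(u',p')$ be any optimal dual solution, and follow an oriented path from a root. At the root, $p'_j\geqslant0=p_j$. Along an assigned pair, $p'_j\geqslant p_j$ gives $u'_i=c(x_i,y_j)+p'_j\geqslant u_i$. Along an unassigned tight pair, $u'_i\geqslant u_i$ gives $p'_j\geqslant u'_i-c(x_i,y_j)\geqslant p_j$. Hence $(u',p')\geqslant(u,p)$. ■

## APPENDIX C: PROOF OF PROPERTY 3: THE LAW OF THE VOLUMES AND OF THE TREE

Set $u_0=0$ and $c(x_0,\cdot)=0$. The function $F(u)=\int p$ is convex. It is differentiable with gradient $(m_1,\dots,m_k)$, because ties in Eq. (5) have zero volume. Let $\mathcal U$ be the open set on which $m_0,\dots,m_k$ are all positive.

On the interface between $V_i$ and $V_{i'}$, the gradient of $c(x_i,\cdot)-c(x_{i'},\cdot)$ has length $|x'-x|$. By the coarea formula, $u\mapsto m$ is locally Lipschitz on $\mathcal U$, with derivative $H$ almost everywhere. By Property 2, $F$ is strongly convex near each point of $\mathcal U$.

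We have $F(u)\geqslant\max_{0\leqslant i\leqslant k}u_i-d/8$. For every $m$ in the open simplex, $F(u)-\sum_im_iu_i$ therefore tends to infinity with $|u|$ and has a minimizer. It follows that $u\mapsto m$ is a locally bi-Lipschitz bijection from $\mathcal U$ to the open simplex.

Fix a spanning tree of $\{0,\dots,k\}$, and label its edges with distinct tasks. The equations
$$
u_i-u_{i'}=c(x_i,y_e)-c(x_{i'},y_e),\qquad e=\{i,i'\},
$$
determine $u$. The linear map from $u$ to their left-hand sides has determinant $\pm1$.

Up to a null set, the algorithm produces this labeled tree exactly when two conditions hold. Both endpoints of each edge $e$ attain the maximum in Eq. (5) at $y_e$, and the other $N-k$ tasks lie in $V_0$. These conditions are necessary by Property 1. Conversely, if they hold, assign each $y_e$ to the endpoint of $e$ farther from $0$. Then $u$ and the prices $p(y_j)$ form an optimal dual solution in which every agent is reachable from a task of price zero. By the last paragraph of Appendix B it is the smallest one, so it is the output of the algorithm.

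We apply the coarea formula to each $y_e$ and sum over the labelings. On $\mathcal U$, the joint law of $u$, the tree, and the positions of its tasks is
$$
\frac{N!}{(N-k)!}\;m_0^{N-k}\prod_{e\in\mathcal T}\frac{dS(y_e)}{|x'-x|}\;du .
$$
Integration over the positions gives $\prod_ew_e$. By (A1), the sum over trees gives $\det H$, which is the Jacobian of $u\mapsto m$. The density of $(m_1,\dots,m_k)$ is thus $\frac{N!}{(N-k)!}m_0^{N-k}$. This is the stated Dirichlet density. It has total mass one, so $u\in\mathcal U$ almost surely. ■

## APPENDIX D: PROOF OF THEOREM 3: BOUNDS ON THE PRICES

### 1. Linearization

The first lemma is a form of the heat-smoothed linearization used in Refs. [8,9].

*Lemma 1.* Let $q$ be a function on $\mathbb T$ with $\|\nabla q\|_\infty\leqslant D$. Let $\mu$ be the image of the Lebesgue measure under $y\mapsto y+\nabla q(y)$. Define $\Psi^{(s)}=\int_s^\infty(\mu_t-1)\,dt$, so that $-\Delta\Psi^{(s)}=\mu_s-1$. For $s\geqslant D^2$,
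$$
\Big\|q_s-\textstyle\int q-\Psi^{(s)}\Big\|_\infty\leqslant CD^2\ln(2+1/s),\qquad\|\nabla q_s-\nabla\Psi^{(s)}\|_\infty\leqslant CD^2/\sqrt s. \tag{D1}
$$

*Proof.* Taylor's formula gives
$$
\mu_t(z)-1=\int\big[K_t(y+\nabla q(y)-z)-K_t(y-z)\big]dy=-\Delta q_t(z)+r(t,z).
$$
For $t\geqslant D^2$ and $n=2,3$, the heat kernel satisfies
$$
\int\sup_{|v|\leqslant D}|\nabla^nK_t(y+v)|\,dy\leqslant Ct^{-n/2}e^{-t}.
$$
Hence $|r|\leqslant CD^2t^{-1}e^{-t}$ and $|\nabla_zr|\leqslant CD^2t^{-3/2}$. Integrate over $t\geqslant s$. ■

### 2. A bound on the displacement

The next lemma is a large-scale regularity statement in the spirit of Ref. [10]. We prove it by compactness.

*Lemma 2.* There is a constant $\eta(d)\in(0,1)$ with the following property. In the setting of Lemma 1, suppose that $\frac12|y|^2+q$ is convex and that $D=\|\nabla q\|_\infty>0$. Then either $\|\mu_{\eta D^2}-1\|_\infty>\eta$, or $\|\nabla\Psi^{(s)}\|_\infty>\eta D$ for some $s\geqslant D^2$.

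*Proof.* Suppose that both alternatives fail for a sequence of functions $q^n$, with $\eta_n\to0$. Choose points of differentiability $z_n$ with $|\nabla q^n(z_n)|\geqslant D_n/2$, and set
$$
P^n(z)=D_n^{-2}\,\big[q^n(z_n+D_nz)-q^n(z_n)\big].
$$
These functions are 1-Lipschitz. A subsequence converges locally uniformly to a function $P$ such that $\psi=\frac12|z|^2+P$ is convex. By convexity, the gradients converge almost everywhere.

The images of the Lebesgue measure under $z+\nabla P^n$ have uniformly bounded mass on unit balls, and converge vaguely to its image under $\nabla\psi$. After smoothing for a time $\eta_n$, their densities are within $\eta_n$ of one. So $\nabla\psi$ preserves the Lebesgue measure.

The slopes that belong to the subdifferentials of two distinct points form a null set. For a Borel set $B$, the set $(\nabla\psi)^{-1}(\partial\psi(B))$ therefore differs from $B$ by a null set. Thus $\partial\psi(B)$ and $B$ have the same volume. By (A4), $P$ is a polynomial. Being Lipschitz, it has the form $P(z)=v\cdot z$.

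Convexity gives $\nabla P^n(0)\to v$, so $|v|\geqslant1/2$. Now apply the second bound of Eq. (D1) with $s=tD_n^2$, for fixed $t\geqslant1$. It gives $|\nabla(e^{t\Delta}P^n)(0)|\leqslant\eta_n+C/\sqrt t$. In the limit, $|v|\leqslant C/\sqrt t$, a contradiction for large $t$. ■

### 3. A balanced problem with small prices

Work on $\mathcal G$. Let $t_0=h^2(\ln N)^{12/d}$ and $t_1=\xi^2(\ln N)^{12/d}$. By (G1) and (G3),
$$
b:=1-\nu_{t_1}\geqslant\varepsilon/4 .
$$
Then $\mu=\nu+b\,dy$ is a probability measure. The added density $b$ cancels the fluctuations of $\nu$ on scales above $\sqrt{t_1}$. Indeed $\mu_t-1=\nu_t-\nu_{t+t_1}$, so the function that Lemma 1 associates with $\mu$ is
$$
\Phi^{(s)}=\int_s^{s+t_1}\big[\nu_t-(1-m_0)\big]\,dt .
$$
The bounds in (G3) decrease with $t$. Integrating them gives, for all $s\geqslant t_0$,
$$
\|\mu_s-1\|_\infty\leqslant\frac C{\ln N},\qquad\|\Phi^{(s)}\|_\infty\lesssim h^2+\varepsilon\xi^2,\qquad\|\nabla\Phi^{(s)}\|_\infty\lesssim h+\varepsilon\xi. \tag{D2}
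$$

Let $q$ be given by (A3) for this $\mu$, with $\min q=0$, and let $D=\|\nabla q\|_\infty$. If $\eta D^2<t_0$, then $D\lesssim h$. Otherwise Eq. (D2) excludes the first alternative of Lemma 2, and the second one holds. In both cases,
$$
D\lesssim h+\varepsilon\xi. \tag{D3}
$$
Take $s=\max(D^2,t_0)$. Equations (D1)–(D3), together with $\|q-q_s\|_\infty\leqslant CD\sqrt s$, give $\max q\lesssim\varepsilon\theta$.

### 4. Comparison

Let $u'_i=\min_y[q(y)+c(x_i,y)]$, so that $u'_i\leqslant\max q$. Let $V'_i$ be the set sent to $x_i$ by $y+\nabla q$. It has volume $m_i$. We have $q\geqslant u'_i-c(x_i,\cdot)$ everywhere. By convexity, equality holds on $V'_i$.

We claim that $u\leqslant u'$. Suppose instead that $\max_i(u_i-u'_i)>0$, and let $I$ be the set of agents attaining this maximum. With $u_0=0$ and $c(x_0,\cdot)=0$, define
$$
g(y)=\max_{i\in I}\,[u_i-c(x_i,y)]-\max_{i\in\{0,\dots,k\}\setminus I}[u_i-c(x_i,y)].
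$$
Since $q\geqslant0$, there is a $\gamma>0$ such that $g\geqslant\gamma$ on $\bigcup_{i\in I}V'_i$. On $V_0$ we have $g\leqslant0$. As $g$ is continuous and $\mathbb T$ is connected, the set $\{0<g<\gamma\}$ has positive volume. Hence $\{g>0\}$ has volume greater than $\sum_{i\in I}m_i$. But it is contained in $\bigcup_{i\in I}V_i$, a contradiction. This proves the first bound of Eq. (10).

For the second bound, we use $p\geqslant0$ and the disjointness of the $V'_i$:
$$
\frac12\int|\nabla p|^2=\sum_im_iu_i-\int p\leqslant\sum_i\int_{V'_i}(u_i-p)\leqslant\sum_i\int_{V'_i}c(x_i,y)\,dy\leqslant\frac{D^2}2 .
$$
Equation (D3) concludes the proof. ■

## APPENDIX E: PROOF OF THEOREM 4: THE SPECTRUM OF THE WALK

Work on $\mathcal G$, and let $s=R^2\geqslant t_0$. Averaging Eq. (7) over a Gaussian vector $v$ of scale $R$ gives, in Fourier variables,
$$
\sum_{\omega\in\mathbb Z^d}\min(|\omega|^2,R^{-2})\,|\hat f(\omega)|^2\leqslant C\mathcal E(f). \tag{E1}
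$$

### 1. The lowest eigenvalue

Let $B$ be the indicator function of $V_0$. The map $T$ sends the Lebesgue measure to $\nu+B\,dy$. We have $0\leqslant p\leqslant R^2/2$ and $|\nabla p|\leqslant R$. Lemma 1, applied to $p$, gives a function $\Psi^{(s)}$ with
$$
-\Delta\Psi^{(s)}=\nu_s+B_s-1,\qquad\|\Psi^{(s)}\|_\infty\lesssim\varepsilon\theta .
$$
The function $\Phi^{(s)}$ of Appendix D obeys the same bound, and $-\Delta\Phi^{(s)}=\nu_s+b_s-1$.

Choose $W$ with $R^2\leqslant W\lesssim\varepsilon\theta$ and $\|\Phi^{(s)}-\Psi^{(s)}\|_\infty\leqslant W$. Then $\phi=2W+\Phi^{(s)}-\Psi^{(s)}$ takes values in $[W,3W]$ and satisfies $-\Delta\phi=b_s-B_s$, where $b_s\geqslant\varepsilon/4$. For smooth $g$, expanding $\int\phi^2|\nabla(g/\phi)|^2\geqslant0$ gives the Hardy inequality
$$
\int|\nabla g|^2\geqslant\int\frac{-\Delta\phi}\phi\,g^2\geqslant\frac\varepsilon{12W}\int g^2-\frac1W\int B_s\,g^2. \tag{E2}
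$$

Take $g=f_s$. By Eq. (E1), $\int|\nabla g|^2\leqslant C\mathcal E(f)$ and $\|f-g\|^2\leqslant CR^2\mathcal E(f)$. Since $f=0$ on $V_0$, Eq. (7) also gives
$$
\int B_sf^2=\iint K_s(y-y')\,B(y')\,[f(y)-f(y')]^2\leqslant CR^2\mathcal E(f).
$$
As $B_s\leqslant1$, the same bound holds for $\int B_sg^2$. Equation (E2) now gives $\varepsilon\|g\|^2\leqslant CW\mathcal E(f)$. Hence $\|f\|^2\lesssim\theta\,\mathcal E(f)$, that is, $\lambda_1^{-1}\lesssim\theta$.

### 2. The lifetime

The walk is reversible with respect to $(m_i)$, so $P_a(\zeta>t)\leqslant m_a^{-1/2}e^{-\lambda_1t}$. It follows that $\tau_a\leqslant\lambda_1^{-1}\big(1+\frac12\ln m_a^{-1}\big)$. By (G1), $\tau_a\lesssim\theta$.

### 3. The other eigenvalues

Let $n\geqslant2$. The complex span of the first $n$ eigenvectors contains a nonzero function whose $n-1$ lowest Fourier coefficients vanish. Equation (E1) then gives $\lambda_n\geqslant c\min(n^{2/d},R^{-2})$. Therefore
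$$
\sum_n\lambda_n^{-2}\lesssim\theta^2+NR^4+\sum_{n\leqslant N}\min(\theta,n^{-2/d})^2 .
$$
The first two terms are $\lesssim N\varepsilon^2\theta^2$. The last sum is at most $C\xi^{4-d}$ for $d\leqslant3$, and is $\lesssim N^{1-4/d}$ for $d\geqslant4$. In each case this is $\lesssim N\varepsilon^2\theta^2$, by Eq. (1). ■

## APPENDIX F: PROOF OF THEOREM 5: LOWER BOUND ON THE LIFETIME

### 1. Dimensions $d\geqslant4$: the free region has a small boundary

The Cauchy–Schwarz inequality gives
$$
\bar\tau=m^TH^{-1}m\geqslant\frac{(1-m_0)^2}{\mathcal E(\mathbf 1)},
$$
where $\mathbf 1=(1,\dots,1)$. By Markov's inequality, it is enough to prove that $E[\mathcal E(\mathbf 1)\mathbf 1_{\mathcal G}]\lesssim\varepsilon/h^2=1/\theta$.

Raising all potentials by $\delta$ shrinks $V_0$ at the rate $\mathbf 1^TH\mathbf 1$. So, almost surely,
$$
\mathcal E(\mathbf 1)=\lim_{\delta\downarrow0}\frac1\delta\operatorname{vol}\Big\{y:\ 0<\min_i\,[c(x_i,y)-u_i]\leqslant\delta\Big\}. \tag{F1}
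$$

Let $p^{ij}$ be the price function of the smallest optimal dual solution after agent $i$ and task $j$ are deleted. It is independent of $(x_i,y_j)$. We claim that, if $i$ is assigned to $j$, then
$$
p^{ij}\leqslant p\quad\text{and}\quad p^{ij}(y_j)=p(y_j).
$$
The inequality holds because the restriction of $(u,p)$ is still an optimal dual solution. If $j$ is a root, both sides of the equality vanish. Otherwise, the oriented path from the root to $j$ avoids $i$. It survives the deletion up to its last agent. By the last paragraph of Appendix B, the potential of that agent cannot decrease, and the equality follows.

Fix $y$ and a small $\delta$. Suppose that $\mathcal G$ holds and that $y$ belongs to the set in Eq. (F1). Then some pair $(i,j)$ satisfies $p^{ij}(y)=0$, $x_i\in B(y,2R)$, $y_j\in B(y,3R)$, and
$$
0<c(x_i,y)-c(x_i,y_j)-p^{ij}(y_j)\leqslant\delta .
$$
The middle expression is affine in $x_i$, with a gradient of length $|y-y_j|$. It confines $x_i$ to a set of volume at most $C\delta R^{d-1}/|y-y_j|$. Integration over $y_j$ gives $C\delta R^{2d-2}$.

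By Property 3, the mean volume of $\{p^{ij}=0\}$ is $(N-k+1)/N\leqslant2\varepsilon$. We sum over the pairs $(i,j)$, integrate over $y$, and apply Fatou's lemma:
$$
E[\mathcal E(\mathbf 1)\mathbf 1_{\mathcal G}]\leqslant CN^2\varepsilon R^{2d-2}\lesssim\varepsilon/h^2 .
$$

### 2. Dimensions $d\leqslant3$: the prices follow the density fluctuations

Let $\ell=c_0\xi$, where the constant $c_0\leqslant1/8$ is chosen below. Let $\chi$ be a smooth bump function with values in $[0,1]$, equal to one on $B(0,\ell/2)$ and to zero outside $B(0,\ell)$, with $|\nabla^2\chi|\leqslant C\ell^{-2}$. Define
$$
Y=\sum_{i\geqslant1}m_i\chi(x_i),\qquad F=-\int p\,\Delta\chi,\qquad\sigma=(\ell^d/N)^{1/2}.
$$

*Fluctuations of $Y$.* Set $\chi_i=\chi(x_i)$ for $i\leqslant k$, and $\chi_i=0$ for $k<i\leqslant N+1$. Let $\bar\chi$ be the mean of these $N+1$ numbers. By Eq. (8),
$$
Y-E[Y|x]=\Gamma^{-1}\sum_{i\leqslant N+1}(Z_i-1)(\chi_i-\bar\chi).
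$$
The number $N\ell^d=c_0^d\varepsilon^{-2}$ tends to infinity. With probability at least $1/2$, at least $cN\ell^d$ of the $\chi_i$ equal one and at least as many equal zero. In that case $\sum_i(\chi_i-\bar\chi)^2\geqslant cN\ell^d$. Also $\Gamma\leqslant2N$, except with negligible probability. The Paley–Zygmund inequality gives
$$
E\big|Y-E[Y|x]\big|\geqslant c_1\sigma, \tag{F2}
$$
where $c_1$ does not depend on $c_0$.

*Fluctuations of $F$.* We have $\int\chi(T(y))\,dy=Y+\int_{V_0}\chi$. By Taylor's formula,
$$
\Big|Y-\int\chi-F\Big|\leqslant\int_{V_0}\chi+\int_0^1\!\!\int\big|\nabla^2\chi(y+t\nabla p)\big|\,|\nabla p|^2\,dy\,dt .
$$
The model is translation invariant, so we may average over the translates of $\chi$ when taking expectations.

The first term on the right has mean at most $C\varepsilon\ell^d=Cc_0^{d/2}\sigma$. Fix $c_0$ so that this is at most $c_1\sigma/8$. By Theorem 3, the second term has mean
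$$
\lesssim\ell^{d-2}(h^2+\varepsilon^2\xi^2)\leqslant C(\varepsilon^{4/d-1}+\varepsilon)\,\sigma\leqslant C\varepsilon^{1/3}\sigma .
$$
This too is at most $c_1\sigma/8$ when $C_0$ is large. Equation (F2) then gives
$$
E\big|F-E[F|x]\big|\geqslant c_1\sigma/2. \tag{F3}
$$
Translation invariance also gives $E|F|\leqslant C\ell^{d-2}E\int p$. Together with Eq. (F3), this proves that $E\int p\geqslant c\,\varepsilon\xi^2=c\,\varepsilon\theta$.

*Response to the volumes.* Let $\beta_i=-\int_{V_i}\Delta\chi$. By Property 3, the gradient of $F$ with respect to $(m_1,\dots,m_k)$ is $G\beta$. Since $G$ has nonnegative entries,
$$
\sum_im_i(G\beta)_i^2\leqslant\frac{\beta^TG\beta}{\lambda_1}\leqslant\frac{\|\Delta\chi\|_\infty}{\lambda_1}\sum_i\tau_i\int_{V_i}|\Delta\chi| .
$$
Averaging over translates bounds the mean of the right-hand side by $C\ell^{d-4}E[\bar\tau/\lambda_1]$. Equation (F3) and (A5) therefore give
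$$
\frac{c\,\ell^d}N\leqslant E\operatorname{Var}(F|x)\leqslant\frac{C\ell^{d-4}}N\,E[\bar\tau/\lambda_1].
$$
Hence $E[\bar\tau/\lambda_1]\geqslant c\,\xi^4=c\,\theta^2$.

By Property 2, $\bar\tau/\lambda_1\leqslant\lambda_1^{-2}\leqslant Cm_0^{-2}$, and the Dirichlet law gives $E[m_0^{-4}]\leqslant N^4$. The complement of $\mathcal G$ thus contributes negligibly to $E[\bar\tau/\lambda_1]$. On $\mathcal G$ we have $\lambda_1^{-1}\lesssim\theta$, and so $E[\bar\tau\mathbf 1_{\mathcal G}]\gtrsim\theta$. ■

---

[1] H. W. Kuhn, Naval Res. Logist. Quart. **2**, 83 (1955).

[2] R. Jonker and A. Volgenant, Computing **38**, 325 (1987).

[3] D. F. Crouse, IEEE Trans. Aerosp. Electron. Syst. **52**, 1679 (2016).

[4] P. Koehl and H. Orland, Phys. Rev. E **110**, 014108 (2024).

[5] R. M. Karp, Networks **10**, 143 (1980).

[6] A. Gattani, S. Raghvendra, and P. Shirzadian, A robust exact algorithm for the Euclidean bipartite matching problem, in *Advances in Neural Information Processing Systems*, Vol. 36 (2023).

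[7] M. Ajtai, J. Komlós, and G. Tusnády, Combinatorica **4**, 259 (1984).

[8] S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, Phys. Rev. E **90**, 012118 (2014).

[9] L. Ambrosio, F. Stra, and D. Trevisan, Probab. Theory Relat. Fields **173**, 433 (2019).

[10] M. Goldman, M. Huesmann, and F. Otto, Commun. Pure Appl. Math. **74**, 2483 (2021).

[11] S. Caracciolo, G. Sicuro, and A. Sportiello, arXiv:2608.22308.

[12] G. Mordant, arXiv:2608.05123.

[13] Y. Imry and S.-K. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[14] D. E. Knuth, *The Art of Computer Programming*, Vol. 3, 2nd ed. (Addison-Wesley, Reading, MA, 1998), Sec. 6.4.

[15] G. Demange, D. Gale, and M. Sotomayor, J. Polit. Econ. **94**, 863 (1986).

[16] J. Kitagawa, Q. Mérigot, and B. Thibert, J. Eur. Math. Soc. **21**, 2603 (2019).

[17] R. Eymard, T. Gallouët, and R. Herbin, Finite volume methods, in *Handbook of Numerical Analysis*, Vol. VII (North-Holland, Amsterdam, 2000), p. 713.

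[18] D. B. Wilson, in *Proceedings of the 28th ACM Symposium on Theory of Computing* (ACM, New York, 1996), p. 296.

[19] R. Lyons, Y. Peres, and O. Schramm, Ann. Inst. H. Poincaré Probab. Stat. **39**, 779 (2003).

[20] D. Cordero-Erausquin, C. R. Acad. Sci. Paris, Sér. I **329**, 199 (1999).

[21] A. Figalli, *The Monge–Ampère Equation and Its Applications* (European Mathematical Society, Zürich, 2017).

[22] N. Shimakura, J. Math. Kyoto Univ. **17**, 213 (1977); W. Stannat, Ann. Probab. **28**, 667 (2000).
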